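# Adding Up Per-User Indices in Age Aware Fetching and Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a service provider that fetches a sensor's content at a fixed cost and broadcasts it to $N$ users with independent Bernoulli requests and nondecreasing age costs. Koley et al. proposed to fetch when the Whittle indices of the requesting users add up to more than the fetching cost. We ask whether any sum of per-user indices has a guarantee that is independent of $N$. The Whittle sum has none: its worst-case ratio to the optimal cost is exactly $N$, and it need not be asymptotically optimal even for identical users with linear costs. Every deterministic index that is nondecreasing in the age, vanishes for users with zero cost, and sees neither the other users nor the fetching cost also loses a factor $\Omega(N)$. Sharing one number removes this obstacle. We keep the Whittle indices of the requesting users, and give each silent user a closed-form index clipped at the current total age cost. The resulting policy is within a factor $3/2$ of optimal in every such system, and an example with a step cost shows that its worst-case ratio exceeds $1.465$. For identical users with request probability $q$, the factor is also at most $1+3/\sqrt{Nq}$, whatever the costs.

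## I. Introduction

In a Sensing-as-a-Service system, a sensor cloud service provider (SCSP) buys measurements from a sensor and serves them to users on demand. It pays for each fetch, and it is penalized whenever a request is met with stale content. On a broadcast medium, one fetch refreshes every user. A single decision must therefore weigh the interests of many users with different request rates and costs.

Koley, Krishna, Singh and Mahendran [1] model this as an average cost Markov decision process (MDP). For heterogeneous users, their exact algorithm takes time exponential in the number of users. As a remedy, they compute a Whittle index for each user and *add* the indices. This is an unusual use of indices, which normally rank arms that compete for a resource [2].

We ask when indices can be added in this way. A Whittle index is the price that a user would pay for a fetch if it were alone. A user who is alone and has no request would pay nothing, since it can fetch at its next request. In a large population it no longer controls the fetching times, and it benefits from fetches made while it is silent. We show that the silent users cannot be accounted for in isolation, and that telling them one number suffices.

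### A. Related work

The closest work is [1]. It notes that the summed Whittle policy is optimal when every user requests in every slot. It reports asymptotic optimality on the basis of simulations and leaves the analysis open. Liu et al. [3] obtain the optimal threshold policy for a single Bernoulli request stream, which is the case $N=1$. Tripathi and Modiano [4] derive Whittle indices for general functions of the age. Before clipping, our index for a silent user has the form of their reliable-channel index.

With linear age costs, the problem is a sequential lot-sizing problem in which fetches are set-ups and requests are demands. Axsäter [5] derives the optimal sequential rule for i.i.d. demands. For arbitrary demands, the best ratio of a deterministic online rule to the clairvoyant optimum is $2$ [6], [7]. Randomization gives $e/(e-1)$ in related acknowledgment and status update problems [8], [9]. Those results use a stronger benchmark than ours and need no request statistics. We use the request probabilities and compare with the optimal causal policy. We obtain a smaller constant with a deterministic stationary rule, for arbitrary nondecreasing costs.

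Dekker and Roelvink [10] study marginal cost criteria for replacing a group of components, another problem with a common action. Truncating costs before taking expectations is a standard device in stochastic optimization; see, e.g., [11]. Here the truncation level is the cost observed in the current slot.

### B. Our Contributions

All results assume independent Bernoulli requests and nondecreasing age costs.

1. We show that the worst-case ratio of the policy of [1] is exactly $N$, and is of order $N$ for convex costs. For identical users with linear costs and $q<1$, it is not asymptotically optimal when the fetching cost per user is large (Theorems 1 and 2).
2. We show that no choice of a *separable* index, as defined in Section IV-B, avoids a loss of order $N$ (Theorem 2).
3. We propose a *clipped* index and prove that its cost is at most $3/2$ times the optimum. Its worst-case ratio exceeds $1.465$ (Theorem 3). This is our main result.
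4. We prove that the ratio of the clipped index policy tends to one as each user's share of the cost becomes small, with an explicit rate (Theorem 4).

## II. System Model

We use the model of [1]. Time is slotted, and the SCSP serves $N$ users over a reliable broadcast channel.

*Content requests:* In each slot, $s_i=1$ if user $i$ requests the content and $s_i=0$ if it is silent. These variables are independent across users and slots, with $\mathbb P(s_i=1)=q_i\in(0,1]$.

*Age dynamics:* The age $\tau\ge1$ is the number of slots since the last fetch. It is $1$ in the first slot. It becomes $1$ after a fetch and otherwise increases by one.

*Costs:* A fetch costs $C_f>0$, and no age cost is incurred in that slot. A slot without a fetch costs
$$X_\tau=\sum_{i=1}^N s_iC_i(\tau).$$
The functions $C_i$ are finite, nonnegative and nondecreasing, and not all of them are identically zero. In [1], $C_i(\tau)$ is the mean of a convex increasing function of the version age, which is Binomial$(\tau,p)$. That case is included here, and we assume convexity only where stated.

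*Actions:* The SCSP observes $(\tau,s_1,\dots,s_N)$ and decides whether to fetch. Let $J(\pi)$ be the limit superior of the expected time-averaged cost of a policy $\pi$. Let $\theta$ be its infimum over all causal, possibly randomized, policies. We call $J(\pi)/\theta$ the *ratio* of $\pi$.

## III. Optimal Policy

We first put the optimality equation in a convenient form. For $y\ge0$, define
$$\phi_\tau(y)=\mathbb E\min\{y,X_\tau\},\qquad \psi_\tau(y)=\sum_i q_i\min\{y,C_i(\tau)\},\qquad \mu_\tau=\mathbb EX_\tau .$$
The function $\phi_\tau$ averages over $2^N$ request vectors, whereas $\psi_\tau$ has only $N$ terms.

**Lemma 1.** *Let $k\le\tau$ and $y\ge 0$.*

1. *$\phi_\tau(y)$ is nondecreasing in $\tau$. It is nondecreasing, concave and $1$-Lipschitz in $y$, with $\phi_\tau(0)=0$. Also, $\phi_\tau(y)\le\psi_\tau(y)\le\mu_\tau$.*
2. *$\psi_\tau(y)-\psi_k(y)$ is nondecreasing in $y$, and $\phi_\tau(y)-\phi_k(y)\le\psi_\tau(y)-\psi_k(y)\le\mu_\tau-\mu_k$.*
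3. *If $z=\phi_\tau(y)<y$, then $\psi_\tau(y)-z\le z^2/(2(y-z))$.*

*Proof:* Part 1 is immediate from the definitions.

For part 2, let $r\ge0$. The difference $\min\{y,r+C_i(\tau)\}-\min\{y,r+C_i(k)\}$ is the length of $[C_i(k),C_i(\tau)]\cap(-\infty,y-r]$. This length is nondecreasing in $y$, is largest at $r=0$, and is at most $C_i(\tau)-C_i(k)$. Raise the requesting users' costs from $C_i(k)$ to $C_i(\tau)$ one at a time and take expectations.

For part 3, note that $(1-X_\tau/y)^+\le\prod_i(1-s_i\min\{1,C_i(\tau)/y\})$. By independence, $1-z/y\le e^{-\psi_\tau(y)/y}$. Now apply $-\ln(1-x)\le x+x^2/(2(1-x))$ with $x=z/y$. ∎

**Lemma 2.** *We have $\theta>0$, and there is a sequence $C_f=u_0\ge u_1\ge\cdots\ge0$ such that*
$$u_{\tau-1}-u_\tau=\theta-z_\tau,\qquad z_\tau:=\phi_\tau(u_\tau).\tag{1}$$
*It is optimal to fetch exactly when $X_\tau>u_\tau$.*

*Proof:* We use the standard vanishing discount argument. Let $V_\beta(\tau)$ be the optimal $\beta$-discounted cost from age $\tau$, before the requests are seen. Then
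$$V_\beta(\tau)=\mathbb E\min\{C_f+\beta V_\beta(1),\,X_\tau+\beta V_\beta(\tau+1)\},$$
and value iteration shows that $V_\beta$ is nondecreasing. Hence $V_\beta(\tau)-V_\beta(1)$ and $(1-\beta)V_\beta(1)$ lie in $[0,C_f]$. Along some sequence $\beta\uparrow1$ they converge, for all $\tau$, to limits $h(\tau)$ and $\theta'$ that satisfy
$$h(\tau)+\theta'=\mathbb E\min\{C_f,\,X_\tau+h(\tau+1)\},\qquad h(1)=0.$$
Since $h$ is bounded, summing over slots shows that every policy costs at least $\theta'$ and that the minimizing actions attain $\theta'$. So $\theta'=\theta$, and $u_\tau=C_f-h(\tau+1)$ satisfies (1). If $\theta$ were zero, (1) would give $z_\tau=0$ and $u_\tau=C_f$ for all $\tau$, so all the age costs would vanish. ∎

Equation (1) implies
$$z_n\le\theta\le u_{n-1},\qquad C_f-u_n=\sum_{\tau=1}^n(\theta-z_\tau).\tag{2}$$

## IV. Whittle Index-Based Policy

### A. Performance of the summed indices

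Suppose that user $i$ is alone, pays $\lambda$ per fetch, and fetches at its first request at an age of at least $\tau$. Its average cost is
$$\frac{\lambda+q_i\sum_{k<\tau}C_i(k)}{\tau-1+1/q_i}.$$
Threshold $\tau+1$ is better than threshold $\tau$ exactly when this exceeds $q_iC_i(\tau)$. Equivalently, $\lambda$ exceeds the nondecreasing function
$$g_i(\tau)=C_i(\tau)+q_i\sum_{k<\tau}\bigl(C_i(\tau)-C_i(k)\bigr).\tag{3}$$
This is the explicit form of the function $g_i$ in [1, Lemma 4]. The policy $\pi_{WI}$ of [1] fetches exactly when $\sum_is_ig_i(\tau)>C_f$.

**Theorem 1.**

1. *$J(\pi_{WI})\le N\theta$. For every $N$, the supremum of the ratio of $\pi_{WI}$ over systems with nondecreasing costs equals $N$.*
2. *Let $q_i=q$, $C_i(\tau)=c\tau$ and $C_f=\kappa N$, where $\kappa$ is not one of the numbers $qg_1(\tau)$. Let $T=\min\{\tau:qg_1(\tau)>\kappa\}$. Then*
$$\lim_{N\to\infty}\frac{J(\pi_{WI})}{N}=\frac\kappa T+\frac{qc(T-1)}2,\qquad\text{whereas}\qquad\frac\theta N\le\sqrt{2\kappa qc}.\tag{4}$$
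*As $\kappa\to\infty$, the quotient of the two right-hand sides tends to $(1+q)/(2\sqrt q)$. Hence, for $q<1$ and all sufficiently large such $\kappa$, the policy $\pi_{WI}$ is not asymptotically optimal as $N\to\infty$.*

*Proof:* See Appendix A. ∎

### B. Other separable indices

One may hope to repair $\pi_{WI}$ by changing the formula (3), for instance by giving silent users a positive index. We show that this is not enough.

**Definition 1** (Separable index). A separable index is a real-valued function $W(q,C;\tau,s)$ of one user's parameters and state that is nondecreasing in $\tau$ and is zero when $C\equiv0$. Its policy fetches exactly when some user requests and $\sum_iW(q_i,C_i;\tau,s_i)>C_f$. Let $R_W(N)$ be the supremum of the ratio of this policy over all $C_f$ and all systems with at most $N$ users and convex nondecreasing costs.

Like a Whittle index, $W$ depends neither on $C_f$ nor on the other users.

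**Theorem 2.** *Let $W$ be a separable index and $N\ge2$. Either $R_W(2)=\infty$, or*
$$R_W(N)\ge\frac{N}{300\,R_W(2)^4}.$$

*Proof:* See Appendix B. ∎

**Remark 1.** For $\pi_{WI}$, Theorem 1 gives $R_W(2)\le2$, so its worst-case ratio for convex costs lies between $N/4800$ and $N$. Designing $W$ for a known population size does not give a bounded ratio either. Since $R_W(2)\le R_W(N)$, every separable index has $R_W(N)\ge(N/300)^{1/5}$.

## V. Clipped Index Policy

### A. The index

Two kinds of silent users must be told apart. A user in a large crowd has little influence on the fetching times, and should be counted in every slot. A user with rare and costly requests will trigger a fetch whenever it needs one, and should hardly be counted while it is silent. The same user can be of either kind, depending on the rest of the system. We distinguish the two by comparing its cost with the current total $X_\tau$.

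**Definition 2** (Clipped index). The index of a silent user $i$, clipped at level $x$, is
$$\hat g_i(\tau,x)=q_i\sum_{k<\tau}\bigl(\min\{x,C_i(\tau)\}-C_i(k)\bigr)^+ .$$
The policy $\pi_{CI}$ fetches exactly when
$$\sum_{i:\,s_i=1}g_i(\tau)+\sum_{i:\,s_i=0}\hat g_i(\tau,X_\tau)>C_f.\tag{5}$$

*Example:* Let the users be identical, and let $M$ of them request. Then $\pi_{CI}$ fetches exactly when $M\ge1$ and $MC(\tau)+Nq\sum_{k<\tau}(C(\tau)-C(k))>C_f$. The policy $\pi_{WI}$ has $Mq$ in place of $Nq$.

**Remark 2** (Scalability). The indices in (5) do not depend on $C_f$, and they involve the other users only through $X_\tau$. With stored partial sums of $C_i$, each clipped index takes one binary search. For linear costs it takes constant time, so a decision takes $O(N)$ operations.

### B. Performance guarantees

**Theorem 3.** *For every system of Section II,*
$$J(\pi_{CI})\le\tfrac32\,\theta .$$
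*The policy $\pi_{CI}$ is optimal if $N=1$ or if all $q_i=1$. There is a two-user system, in which one user has a step cost, with $J(\pi_{CI})>1.465\,\theta$.*

*Proof:* See Appendix D. ∎

**Theorem 4.** *Let $\delta=\sup_{i,\tau}C_i(\tau)/(C_f+\mu_\tau)$. Then*
$$J(\pi_{CI})\le(1+3\sqrt\delta)\,\theta .$$
*In particular, if class $j$ consists of $N_j$ identical users with request probability $q_j$, the ratio is at most $1+3/\sqrt{\min_jN_jq_j}$, for all age costs and all $C_f$.*

*Proof:* See Appendix E. ∎

Both theorems rest on the next two lemmas. A requesting user has $C_i(\tau)\le X_\tau$, and hence $g_i(\tau)=C_i(\tau)+\hat g_i(\tau,X_\tau)$. So the left-hand side of (5) equals $I_\tau(X_\tau)$, where
$$I_\tau(x)=x+\sum_{k<\tau}\bigl(\psi_\tau(x)-\psi_k(x)\bigr).$$
By Lemma 1, $I_\tau$ is continuous and strictly increasing, with $I_\tau(0)=0$ and $I_\tau(x)\ge x$. Thus $\pi_{CI}$ fetches exactly when $X_\tau>v_\tau$, where $v_\tau\in(0,C_f]$ solves
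$$C_f-v_\tau=\sum_{k<\tau}\bigl(\psi_\tau(v_\tau)-\psi_k(v_\tau)\bigr).\tag{6}$$
Define
$$f_\tau=\phi_\tau(v_\tau),\qquad \Delta_m=C_f-v_m+\sum_{\tau=1}^m(f_\tau-\theta).\tag{7}$$

**Lemma 3.** *If $\Delta_m\le\sigma\theta m$ for all $m\ge1$, then $J(\pi_{CI})\le(1+\sigma)\theta$.*

*Proof:* Set $v_0=C_f$, $h(\tau)=C_f-v_{\tau-1}$ and $b_\tau=v_{\tau-1}-v_\tau+f_\tau$. Given the age $\tau$, the slot's cost plus $h$ of the next age has mean $C_f-v_\tau+f_\tau=h(\tau)+b_\tau$. Since $h\ge0$ and $h(1)=0$, the expected cost over any horizon is at most the expected sum of $b_\tau$ over the ages visited.

These ages form runs $1,2,\dots,m$. A run of length $m$, finished or not, contributes $\sum_{\tau\le m}b_\tau=\Delta_m+m\theta\le(1+\sigma)\theta m$. ∎

The threshold $v_\tau$ may lie on either side of the optimal threshold $u_\tau$. The following lemma limits the damage when it is too high.

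**Lemma 4.** *For all $1\le\tau\le n$,*
$$f_\tau\le\theta\qquad\text{and}\qquad f_\tau-\phi_\tau(u_n)\le\frac{n\theta^2}{4u_n+(n-1)\theta}.$$

*Proof:* See Appendix C. ∎

## VI. Numerical Results

We evaluate the large population limit of Theorem 1 for $q=0.12$ and $c=7$. These values correspond to the update probability $0.7$ and the cost coefficient $10$ used in [1]. The entries below come from formulas, without simulation.

The argument for (4) also applies to $\pi_{CI}$, with period $\min\{\tau:qc\tau(\tau+1)/2>\kappa\}$. By Theorem 4, its limiting cost per user is the optimal one.

| $\kappa=C_f/N$ | Period, $\pi_{WI}$ | Period, $\pi_{CI}$ | Cost per user, $\pi_{WI}$ | Cost per user, $\pi_{CI}$ | Ratio of $\pi_{WI}$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 0.92 | 0.92 | 1.00 |
| 10 | 9 | 5 | 4.47 | 3.68 | 1.21 |
| 100 | 38 | 15 | 18.17 | 12.55 | 1.45 |
| 1000 | 134 | 49 | 63.32 | 40.57 | 1.56 |

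The asymptotic experiment in [1] takes $C_f=N$, which is the first row. The two periods coincide there, which is consistent with the vanishing gap observed in that experiment.

## VII. Conclusion

We studied when per-user indices can be added to decide on a common fetch. Separable indices, including Whittle's, lose a factor of order at least $N$ in the worst case. Counting the silent users, with their costs clipped at the current total age cost, brings the ratio down to at most $3/2$. The ratio tends to one when every class of users generates many requests per slot.

We have not determined the exact worst-case ratio of the clipped index policy, which lies in $(1.465,1.5]$. It may be smaller for convex costs.

## Appendix A: Proof of Theorem 1

*Proof of Part 1, upper bound:* Users with $C_i\equiv0$ affect neither the decisions nor the cost, so we discard them. Charge user $i$ the amount $s_i\min\{C_f,g_i(\tau)\}$ in a slot with a fetch, and $s_iC_i(\tau)$ in any other slot. Under $\pi_{WI}$, these charges cover the cost of each slot.

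Apply Lemma 2 to the system that contains user $i$ alone, and denote its optimal cost and thresholds by $\theta_i$ and $u_\tau$. We have $\theta_i\le\theta$, because a policy for this system can simulate the other users. Since $u_k$ converges, (1) gives $z_k\to\theta_i$. As $z_k\le q_iu_k$ and $u_k$ is nonincreasing, $\theta_i\le q_iu_k$ for all $k$. By (2),
$$C_f-u_\tau=\sum_{k\le\tau}\bigl(\theta_i-q_i\min\{u_k,C_i(k)\}\bigr).\tag{8}$$

*Case (a): $C_i(\tau)\le u_\tau$.* Then $\theta_i\ge z_\tau=q_iC_i(\tau)$, and (8) gives $g_i(\tau)\le C_f-u_\tau+C_i(\tau)$.

*Case (b): $C_i(\tau)>u_\tau$.* Then $\theta_i<q_iC_i(\tau)$. The $k$th term of (8) is either nonpositive or equal to $\theta_i-q_iC_i(k)$, so it is at most $q_i(C_i(\tau)-C_i(k))$. Hence $C_f\le u_\tau+g_i(\tau)-C_i(\tau)<g_i(\tau)$, and $\pi_{WI}$ fetches whenever user $i$ requests.

Let $h(\tau)=C_f-u_{\tau-1}$. In both cases, the charge to user $i$ plus $h$ of the next age is at most
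$$C_f-u_\tau+s_i\min\{u_\tau,C_i(\tau)\}.$$
By (1), this has mean $h(\tau)+\theta_i$. Summing over slots shows that the average charge to user $i$ is at most $\theta_i$. Therefore $J(\pi_{WI})\le\sum_i\theta_i\le N\theta$.

*Proof of Part 1, tightness:* Fix $N\ge2$ and let the integer $a$ tend to infinity. Give every user $q=a^{-2/3}$ and $C(\tau)=\mathbb 1\{\tau>a\}$, and let $C_f=1+qa$. Then $g_i(\tau)=C_f\mathbb 1\{\tau>a\}$. So $\pi_{WI}$ fetches exactly when $\tau>a$ and at least two users request.

The latter event has probability $P_2\le N^2q^2$. The fraction of slots with $\tau>a$ is therefore $1/(1+aP_2)\to1$. Each such slot costs at least $1$ if some user requests, so $J(\pi_{WI})\ge(1-o(1))Nq$. Fetching every $a+1$ slots gives $\theta\le C_f/(a+1)=(1+o(1))q$.

*Proof of Part 2:* By the law of large numbers, the probability of a fetch tends to $0$ at each age $\tau<T$, and to $1$ uniformly over $\tau\ge T$. So the time between fetches equals $T$ with probability tending to one, and its expected excess over $T$ tends to zero. No slot costs more than $\kappa N$, since $X_\tau\le\sum_is_ig_i(\tau)$. Also, $X_\tau/N\to qc\tau$ in probability. The renewal reward theorem now gives the limit in (4).

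Fetching every $m$ slots costs $\kappa/m+qc(m-1)/2$ per user. The choice $m=\lceil\sqrt{2\kappa/(qc)}\rceil$ gives the bound on $\theta$.

Finally, $g_1(\tau)=c\tau(1+q(\tau-1)/2)$, so $T\sim q^{-1}\sqrt{2\kappa/c}$ as $\kappa\to\infty$. The limit in (4) is therefore asymptotic to $(1+q)\sqrt{\kappa c/2}$. ∎

## Appendix B: Proof of Theorem 2

Let $R=R_W(2)\in[1,\infty)$. For a positive integer $a$, a user of type A has
$$q=\frac1{4Ra},\qquad C(\tau)=(\tau-a)^+ .$$
Let $W^0$ and $W^1$ be its indices at age $3a$ when it is silent and when it requests, respectively.

*Step 1: $W^0\le0$.* Suppose otherwise, and choose $0<C_f<W^0$. Take one user of type A and one user with zero cost who always requests. The policy fetches whenever $\tau\ge3a$ and the first user is silent. So the mean time between fetches is at most $3a-1+1/(1-q)<4a$. Fetching at each request of the first user gives $\theta\le qC_f$. The ratio exceeds $1/(4aq)=R$, a contradiction.

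*Step 2: $W^1\le25R^3a$.* Suppose otherwise, and take a single user of type A with $C_f=25R^3a$. The mean time between fetches is at most $3a+1/q\le7Ra$, so the average cost is at least $25R^2/7$. Since $C(\tau)\le\tau$, periodic fetching as in Appendix A gives $\theta\le\sqrt{2qC_f}=5R/\sqrt2$. The ratio is at least $5\sqrt2R/7>R$, a contradiction.

*Step 3.* Take $N$ users of type A with $C_f=25R^3a$, and let $a\to\infty$. By Steps 1 and 2 and the monotonicity of $W$, a fetch at an age of at most $3a$ needs two simultaneous requests. So, after a fetch, the age reaches $3a$ with probability at least $1-3aN^2q^2\to1$.

The long-run fraction of slots with $\tau>2a$ is therefore at least $1/3-o(1)$. (It is $1$ if the mean time between fetches is infinite.) Each such slot costs at least $a$ if some user requests. Hence the average cost is at least
$$(1-o(1))\,\frac{Nqa}{3}=(1-o(1))\,\frac N{12R}.$$
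Fetching every $a+1$ slots gives $\theta\le25R^3$. Dividing proves the theorem. ∎

## Appendix C: Proof of Lemma 4

Scale all costs so that $\theta=1$. Fix $\tau$, and write $v=v_\tau$, $f=f_\tau$ and $\gamma=f/v\in[0,1]$. Let $\varepsilon_k=(f-\phi_k(v))^+$, which is zero for $k\ge\tau$. By Lemma 1(2) and (6), $\sum_k\varepsilon_k\le C_f-v$. Define
$$y_k=v-u_k+\sum_{j>k}\varepsilon_j,\qquad k\ge0.$$
Then $y_0\le0$ and $y_k\ge v-u_k$, with equality for $k\ge\tau$. By Lemma 1(1),
$$z_k\ge\min\{1,u_k/v\}\,\phi_k(v)\ge f-\gamma(v-u_k)^+-\varepsilon_k\ge f-\gamma y_k^+-\varepsilon_k .$$
Equation (1) gives $y_k-y_{k-1}=1-z_k-\varepsilon_k$. Hence
$$y_k-\gamma y_k^+\le y_{k-1}+1-f.\tag{9}$$

*First inequality:* Suppose that $f>1$. Since $\gamma\le1$, induction on (9) gives $y_k<0$ for all $k\ge1$. In particular $v<u_\tau$, so $f\le z_\tau\le1$, a contradiction.

*Second inequality:* Write $u=u_n$. If $u\ge v$ or $\gamma=0$, then $f-\phi_\tau(u)\le0$ and there is nothing to prove. So assume that $u<v$ and $\gamma>0$.

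Since $f\le1$, (9) implies $(1-\gamma)y_k^+\le y_{k-1}^++1-f$. Thus $Y_k=\gamma y_k^++1-f$ satisfies $(1-\gamma)Y_k\le Y_{k-1}$. Here $Y_0=1-f$ and $Y_n=1-\gamma u>0$, so
$$1-f\ge(1-\gamma)^n(1-\gamma u).$$
Concavity gives $\phi_\tau(u)\ge\gamma u$. Therefore
$$f-\phi_\tau(u)\le(1-\gamma u)\bigl(1-(1-\gamma)^n\bigr).\tag{10}$$
It remains to bound the right-hand side by $n/(4u+n-1)$. Let $\xi=(n-1)\gamma$.

*Case (a): $\xi\ge4$.* Then $4u\le(n-1)\gamma u$, so
$$(1-\gamma u)(4u+n-1)\le(n-1)(1-\gamma^2u^2)\le n.$$

*Case (b): $\xi<4$.* The AM–GM inequality gives
$$\gamma(1-\gamma u)(4u+n-1)=4(1-\gamma u)(\gamma u+\xi/4)\le(1+\xi/4)^2.$$
The inequality $\ln\frac{1+x}{1-x}\ge2x$ at $x=\xi/4$ gives $e^{-\xi}\ge\bigl(\frac{4-\xi}{4+\xi}\bigr)^2$, that is, $1-e^{-\xi}\le\xi(1+\xi/4)^{-2}$. Hence
$$\frac{1-(1-\gamma)^n}{\gamma}=n\int_0^1(1-\gamma x)^{n-1}dx\le n\int_0^1e^{-\xi x}dx\le\frac n{(1+\xi/4)^2}.$$
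Multiplying the last two displays gives the required bound. ∎

## Appendix D: Proof of Theorem 3

Let $D_n=\sum_{\tau\le n}(f_\tau-z_\tau)$, with $D_0=0$. By (2),
$$u_n+D_n=C_f-\sum_{\tau\le n}(\theta-f_\tau),$$
which is nonincreasing in $n$ by Lemma 4. Combining this with (7) and $f_m\le v_m$, we obtain
$$\Delta_m=D_{m-1}+(u_m-z_m)-(v_m-f_m),\tag{11}$$
$$\Delta_m\le u_k+D_k-\theta\qquad(0\le k<m).\tag{12}$$

*Upper bound:* Scale the costs so that $\theta=1$. By Lemma 3, it suffices to show that $\Delta_m\le m/2$ for all $m$. Since $v_1=C_f$, we have $\Delta_1=f_1-1\le0$. Suppose that $\Delta_m>m/2$ for some $m=n+1\ge2$. Then (12) gives
$$u_\tau+D_\tau>\frac{n+3}2\qquad(0\le\tau\le n).\tag{13}$$
We show that this forces $u_n$ to be large, and that a large $u_n$ forces $\Delta_m$ to be small.

*Step 1.* We claim that
$$D_\tau\le\frac{\tau(\tau+1)}{4(n+2)}\qquad(0\le\tau\le n).\tag{14}$$
This holds for $\tau=0$. Assume it for $\tau-1$, so that $4D_{\tau-1}\le\tau-1$, and let $r=f_\tau-z_\tau\le1$. It suffices to show that $r\le\tau/(2n+4)$, and we may assume that $r>0$. By (13),
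$$4u_\tau+\tau-1>2n+6-4r.$$
Lemma 4, with both indices equal to $\tau$, now gives $r(2n+6-4r)\le\tau$. Using $r\le1$, we get $r\le\tau/(2n+2)<1/2$. Using $r<1/2$, we get $r\le\tau/(2n+4)$. This proves (14).

Put $\epsilon=2/(n+2)$. Then (14) gives $4D_n\le n-1+\epsilon$, and (13) gives
$$4u_n>n+7-\epsilon.\tag{15}$$

*Step 2.* By (14), $D_n<m/2<\Delta_m$. Since $y-\phi_m(y)$ is nondecreasing in $y$, (11) implies $v_m<u_m$. By (6) and Lemma 1,
$$C_f-v_m\le\sum_{\tau\le n}\bigl(\psi_m(u_m)-\psi_\tau(u_m)\bigr)\le\sum_{\tau\le n}\bigl(\psi_m(u_m)-\phi_\tau(u_m)\bigr).$$
The Lipschitz property and (1) give $\phi_\tau(u_m)\ge\phi_\tau(u_n)-1+z_m$. Substituting in (7) and using $f_m\le1$, we get
$$\Delta_m\le n\bigl(\psi_m(u_m)-z_m\bigr)+\sum_{\tau\le n}\bigl(f_\tau-\phi_\tau(u_n)\bigr).$$

*Step 3.* We have $z_m\le1$, and $u_m-z_m=u_n-1>0$ by (1) and (15). Apply Lemma 1(3) to the first term and Lemma 4 to the sum, and then use (15):
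$$\Delta_m\le\frac n{2(u_n-1)}+\frac{n^2}{4u_n+n-1}\le\frac{2n}{n+3-\epsilon}+\frac{n^2}{2n+6-\epsilon}\le\frac{n^2+4n}{2(n+3-\epsilon)}.$$
Since $(n+1)\epsilon<2$, we have $(n+1)(n+3-\epsilon)>n^2+4n$. Thus $\Delta_m<m/2$, a contradiction.

*Optimal cases:* If $N=1$, a silent user is clipped at level $0$. If all $q_i=1$, no user is silent. In both cases $\pi_{CI}=\pi_{WI}$. For $N=1$ this policy is optimal by Theorem 1. When all $q_i=1$, the system and the policy are those of a single user with cost $\sum_iC_i$.

*Lower bound:* Let $C_f=1$, $\lambda=8/7$, and let $a\ge2$ be an integer. User 1 has $q_1=\lambda/a$ and $C_1\equiv1$. User 2 has $q_2=1$ and $C_2(\tau)=a^{-1}\mathbb 1\{\tau>a\}$.

For $\tau\le a$ we have $I_\tau(X_\tau)=X_\tau\le1$, whereas $I_{a+1}(X_{a+1})=X_{a+1}+1>1$. So $\pi_{CI}$ fetches every $a+1$ slots, and $J(\pi_{CI})=(1+\lambda)/(a+1)$. Fetching exactly when user 1 requests gives
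$$\theta\le\frac{\lambda+(1-\lambda/a)^{a+1}}a .$$
As $a\to\infty$, the resulting lower bound on the ratio tends to $(1+\lambda)/(\lambda+e^{-\lambda})=1.4659\ldots$ ∎

## Appendix E: Proof of Theorem 4

If $\delta\ge1/36$, the bound follows from Theorem 3. So let $\delta<1/36$, and set $\eta=\sqrt\delta\,C_f$. We first show that
$$u_{\tau-1}-\theta\ge\eta\quad\Longrightarrow\quad\mu_\tau-z_\tau\le\sqrt\delta\,\theta.\tag{16}$$
Put
$$w=\mathbb E(u_\tau-X_\tau)^+=u_{\tau-1}-\theta,\qquad d=\mathbb E(X_\tau-u_\tau)^+=\mu_\tau-z_\tau,$$
and assume that $w\ge\eta$. By independence,
$$\operatorname{Var}X_\tau\le\sum_iq_iC_i(\tau)^2\le\delta(C_f+\mu_\tau)\mu_\tau.$$
If $\mu_\tau\ge2C_f$, Chebyshev's inequality gives $w\le C_f\,\mathbb P(X_\tau<C_f)\le6\delta C_f<\eta$, which is excluded. Hence $\operatorname{Var}X_\tau\le3\delta C_f\mu_\tau$. Next,
$$(w+d)^2\le\mathbb E(X_\tau-u_\tau)^2=\operatorname{Var}X_\tau+(w-d)^2,$$
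so $4\eta d\le4wd\le3\delta C_f(z_\tau+d)$. It follows that $4d\le3\sqrt\delta\,\theta+d/2$, which proves (16).

Now fix $m\ge1$.

*Case (a): $u_{m-1}-\theta\ge\eta$.* By (6), (7), Lemma 1 and (16),
$$\Delta_m\le\sum_{\tau\le m}(\mu_m-\mu_\tau)+\sum_{\tau\le m}(\mu_\tau-\theta)=m(\mu_m-\theta)\le m(\mu_m-z_m)\le\sqrt\delta\,\theta m.$$

*Case (b): $u_{m-1}-\theta<\eta$.* Let $k\ge0$ be the smallest index with $u_k-\theta<\eta$, so that $k<m$. For $1\le\tau\le k$, (16) gives $f_\tau-z_\tau\le\mu_\tau-z_\tau\le\sqrt\delta\,\theta$. Hence (12) gives $\Delta_m\le\eta+\sqrt\delta\,\theta m$. By (2),
$$m\theta\ge(k+1)\theta\ge C_f-u_k+\theta>C_f-\eta>\tfrac56C_f .$$
So $\eta\le\frac65\sqrt\delta\,\theta m$.

In both cases $\Delta_m\le3\sqrt\delta\,\theta m$, and Lemma 3 gives the bound on $J(\pi_{CI})$. Finally, a user $i$ in class $j$ satisfies $\mu_\tau\ge N_jq_jC_i(\tau)$, so $\delta\le1/\min_jN_jq_j$. ∎
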